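# CONTINUUM LIMITS OF THE NON-CONVEX HYBRID TOTAL VARIATION MODEL: EDGES OR RAMPS, BUT NOT BOTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted sum of non-convex first and second order total variations is used in image restoration to keep sharp edges while avoiding staircases. We study this regularizer at high resolution on the periodic square grid, for images with values in a compact interval, all exponents in $(0,1)$, and arbitrary resolution-dependent weights. Normalized by the cost of an edge, it Γ-converges along a subsequence to one of two types of functional. The first is finite only on pure jump functions, which have no ramps. The second is a crease energy, finite only on Sobolev functions, which have no edges. The same alternative holds for limits of global minimizers of the Poisson denoising and deblurring model, in windows of growing pixel size on which the regularizer is not negligible and the data have bounded averages. Replacing the sum by an infimal convolution gives a limit that admits both features.

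*Mathematics Subject Classification.* 49J45, 68U10, 94A08.

*Key words and phrases.* Non-convex total variation, Poisson image restoration, staircasing, Γ-convergence.

## 1. Introduction

To restore a blurred image from photon counts $b\ge0$, Jeong, Jung and Yun [11] minimize

$$\mathcal J(u)=R(u)+\langle \mathbf 1,Au\rangle-\langle b,\log(Au)\rangle \tag{1}$$

over $N\times N$ images with values in $U=[\upsilon,1]$, where $0<\upsilon<1$ and $A$ is the blur. The regularizer, which goes back to Oh, Woo, Yun and Kang [12], is

$$R(u)=\sum_x\big(c_1|Du(x)|^p+c_2|D^2u(x)|^q\big),\qquad 0<p,q<1. \tag{2}$$

Here $Du$ and $D^2u$ are first and second differences, and $c_1,c_2\ge0$ are not both zero. We take the powers pixel by pixel, as is usual for non-convex total variation. We use the stencils of [11], with periodic instead of reflexive boundary conditions.

The first term of (2) is meant to keep edges, and the second to stop ramps from breaking into steps. The evidence in [11, 12] that suitable weights achieve both is numerical. We ask whether this balance survives as the resolution grows.

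For the first term alone, Hintermüller, Valkonen and Wu [10] showed that the relaxation of $\int|\nabla u|^p$ vanishes, whereas the corresponding jump energy is finite only on pure jump functions. Bellettini, Chambolle and Goldman [2] added a small quadratic Hessian term to a sublinear gradient energy and obtained a pure jump limit. Solci [14] and Braides and Fonseca [6] treated quadratic perturbations of higher order. In those works the perturbation is convex and the optimal profiles are one-dimensional. For second order lattice energies of Blake–Zisserman type, the limit is computed in one dimension in [4], and compactness and bounds are obtained in two dimensions in [5]. To our knowledge, no continuum limit of (2) with $c_2>0$ has been identified, even when $c_1=0$.

We say that a function of bounded variation has an *edge* if its jump set has positive length. It has a *ramp* if its approximate gradient is nonzero on a set of positive area. Let $N\to\infty$, with weights depending arbitrarily on $N$, and normalize $R$ by the cost of an edge. Theorem 4.5 shows that, along a subsequence, one of the following occurs.

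- If $c_2/(c_1N^{1-p+q})\to0$, the Γ-limit is $\int_{J_u}g(u^-,u^+,\nu)\,d\mathcal H^1$ on pure jump functions. The density is comparable to $|u^+-u^-|^\beta$, with an explicit $\beta<1$. Every ramp has infinite cost.
- If this ratio stays away from zero, the Γ-limit is $\kappa_1\int|\nabla u|^p+\kappa_2\int_{J_{\nabla u}}|[\nabla u]|^q\psi(\nu)\,d\mathcal H^1$ on a class of generalized piecewise affine Sobolev functions. Every edge has infinite cost.

Thus no choice of weights gives an intermediate limit. This is an effect of non-convexity, since the convex total variation admits both features.

Theorem 5.2 proves the same alternative for global minimizers of (1). It applies in every window of growing pixel size on which the regularizer is not negligible against the fidelity term, under a mild bound on the data. Theorem 5.4 shows that an infimal convolution removes the obstruction.

The main difficulty is that the usual cut-off argument fails for $q<1$. The product of an affine function and a smooth cut-off generally has diverging second order energy. We cut instead in the hierarchical basis of hat functions [15], at a random position. The rest of the proof uses De Giorgi's averaging, the blow-up method [9], a covering argument in the spirit of [3], and sampling on shifted grids as in [2].

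Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $B_r(x)$ is an open disc, $B_r=B_r(0)$, and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. For $v\in BV$, we write $J_v$, $v^\pm$ and $\nu$ for the jump set, traces and normal, and $[v]=v^+-v^-$. The positive constants $c,C$ may change from line to line and do not depend on the mesh size.

## 2. Scaling and compactness

A *lattice function* is a real function on $h\mathbb Z^2$, extended as a constant on each cell. Sums over a set run over its lattice points, called pixels. With $D_i^\pm u(x)=\pm(u(x\pm he_i)-u(x))$, put

$$Du=(D_1^+u,D_2^+u),\qquad D^2u=\begin{pmatrix}D_1^-D_1^+u&D_1^+D_2^+u\\ D_2^-D_1^-u&D_2^-D_2^+u\end{pmatrix}.$$

We write $R(u,S)$ for the sum (2) over $S$.

A unit edge spread over $t$ pixels costs about $c_1t^{1-p}+c_2t^{-q}$ per pixel of length. For a window of $\ell\ge1$ pixels we therefore define

$$\sigma(\ell)=\min_{1\le t\le\ell}\big(c_1t^{1-p}+c_2t^{-q}\big). \tag{3}$$

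The minimizer $m$ is the projection of $(qc_2/((1-p)c_1))^{1/(1-p+q)}$ onto $[1,\ell]$. Set $h=1/\ell$, $a_i=c_i/\sigma(\ell)$, and

$$E_h(u,S)=\frac{R(u,S)}{\ell\sigma(\ell)}=h\sum_S\big(a_1|Du|^p+a_2|D^2u|^q\big). \tag{4}$$

With $\theta=q/(1-p+q)\in(0,1)$, the optimality of $m$ gives

$$a_1m^{1-p}+a_2m^{-q}=1,\qquad a_1m^{1-p}\ge\theta\ \text{ if }m<\ell,\qquad a_2m^{-q}\ge1-\theta\ \text{ if }m>1. \tag{5}$$

Let $\ell\to\infty$, with arbitrary weights. After passing to a subsequence, we are in one of two regimes.

**Crease regime.** Here $mh$ has a positive limit. By (5), we may assume $a_1h^{p-1}\to\kappa_1\in[0,\infty)$ and $a_2h^q\to\kappa_2>0$. We have

$$E_h(u,S)=a_1h^{p-1}\,h^2\sum_S|Du/h|^p+a_2h^q\,Q_h(u,S),\qquad Q_h(u,S)=h\sum_S|D^2u/h|^q. \tag{6}$$

Note that $Q_h$ is itself $E_h$ for $c_1=0$.

**Edge regime.** Here $mh\to0$, or equivalently $c_2/(c_1\ell^{1-p+q})\to0$. We may assume that $c_2/c_1$ converges in $[0,\infty]$, and we put

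$$\beta=\begin{cases}p&\text{if }c_2/c_1\to0,\\ \theta&\text{if }c_2/c_1\to\infty,\\ \min\{p,\theta\}&\text{otherwise.}\end{cases} \tag{7}$$

The nondecreasing function $\gamma_h(s)=\inf_{t\ge1}(a_1s^pt^{1-p}+a_2s^qt^{-q})$ then satisfies

$$cs^\beta\le\liminf_h\gamma_h(s)\le\limsup_h\gamma_h(s)\le Cs^\beta\qquad(0<s\le1). \tag{8}$$

To see this, note that $\theta=(1-p)\theta+p\theta=q(1-\theta)+p\theta$. The weighted arithmetic–geometric mean inequality gives $\gamma_h(s)\ge ca_1^\theta a_2^{1-\theta}s^\theta$. The choice $t=ms^{(q-p)/(1-p+q)}$ gives the value $s^\theta$. It is admissible if $p\ge q$, and is eventually admissible if $m\to\infty$. With (5), this proves (8) when $c_2/c_1\to\infty$, and also when $p>q$ and the ratio has a finite positive limit. In the remaining cases $a_1$ stays between positive constants, and we use $a_1s^p\le\gamma_h(s)\le a_1s^p+a_2s^q$.

We next define the limit spaces. A $BV$ function is *pure jump* if its distributional derivative is concentrated on its jump set. Let $V$ be an open square or $\mathbb T^2$.

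- $\mathcal P(V)$ consists of the pure jump functions $u\in BV(V;U)$ for which $G(u,V)=\int_{J_u\cap V}|[u]|^\beta d\mathcal H^1$ is finite.
- Let $\Phi(s)=|s|^q\operatorname{sgn}s$, acting componentwise. Then $\mathcal A(V)$ consists of the $u\in W^{1,1+q}(V;U)$ for which $\Phi(\nabla u)$ is a pure jump $BV$ function and $G(u,V)=\int_{J_{\nabla u}\cap V}|[\nabla u]|^qd\mathcal H^1$ is finite. Here $J_{\nabla u}=J_{\Phi(\nabla u)}$, and the traces of $\nabla u$ are defined through $\Phi^{-1}$.

The regime determines which $G$ is meant. Functions in $\mathcal P$ have no ramps, and functions in $\mathcal A$ have no edges.

We use the slicing theorem [1, Section 3.11]. For $v\in BV$ and a unit vector $\xi$, almost every slice in direction $\xi$ is $BV$ and jumps where the line meets $J_v$, with the same traces. The diffuse part of $\partial_\xi v$ is the integral of the diffuse parts of the slices. Summing a function $\varphi\ge0$ over the jumps of each slice and integrating gives $\int_{J_v}\varphi|\nu\cdot\xi|\,d\mathcal H^1$.

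**Lemma 2.1.** *Let $0<\beta<1$ and let $f$ be $BV$ on a bounded interval. If $\Lambda=\liminf_{t\downarrow0}t^{-1}\int|f(x+t)-f(x)|^\beta dx$ is finite, then $f$ is pure jump and $\sum|[f]|^\beta\le\Lambda$.*

*Proof.* Fix $\delta>0$. Each of the finitely many jumps of size at least $\delta$ contributes $|[f]|^\beta$ to $\Lambda$. On a finite union of closed intervals avoiding these jumps, $|f(x+t)-f(x)|\le2\delta$ for small $t$. By lower semicontinuity of the variation, this union contributes at least $(2\delta)^{\beta-1}$ times the variation of $f$ in its interior. The diffuse part of $f'$ therefore has mass at most $(2\delta)^{1-\beta}\Lambda$. Let $\delta\to0$. □

The following result is the source of the alternative.

**Theorem 2.2.** *Let $V\Subset V'$ be open coordinate squares, and let $u_h$ be $U$-valued lattice functions with $\sup_hE_h(u_h,V')<\infty$. Then a subsequence converges in $L^1_{\rm loc}(V')$ to some $u$.*

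*(a) In the edge regime, $u\in\mathcal P(V)$. With $C$ independent of $V$ and $V'$,*

$$\int_V|u(x+te_i)-u(x)|^\beta dx\le Ct\liminf_hE_h(u_h,V')\qquad(0<t<\operatorname{dist}(V,\partial V')), \tag{9}$$

*where the lower limit is taken along that subsequence.*

*(b) In the crease regime, $u\in\mathcal A(V)$ and $Du_h/h\to\nabla u$ in $L^1(V)$.*

*Proof.* (a) Consider a lattice segment from $x$ to $x+nhe_i$. Let $\delta_0,\dots,\delta_{n-1}$ be the increments of $u_h$ along it, and let $s=|\sum_j\delta_j|$. Let $e_n(x)$ be the sum of $a_1|Du_h|^p+a_2|D^2u_h|^q$ over its first $n$ pixels. We claim that

$$e_n(x)\ge\tfrac12\min\{\gamma_h(s),\,a_1n^{1-p}s^p\}. \tag{10}$$

Assume $s>0$, and put $d=\max_j|\delta_j|$ and $\Sigma=\sum_j|\delta_j|$. If all $|\delta_j|\ge d/2$, then $\sum_j|\delta_j|^p\ge\frac12n^{1-p}s^p$. Otherwise $\sum_j|\delta_j-\delta_{j-1}|^q\ge(d/2)^q$, and so

$$e_n(x)\ge a_1d^{p-1}\Sigma+\tfrac12a_2d^q\ge\tfrac12\gamma_h(\Sigma)\ge\tfrac12\gamma_h(s),$$

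where we used $t=\Sigma/d\ge1$. This proves (10). Moreover, $h^2\sum_xe_n(x)\le nhE_h(u_h,V')$ when the sum runs over segments in $V'$.

The function minimized in (3) is convex in $\log t$, and $m<\ell$. Hence $\gamma_h(1)=1$ and $\gamma_h(s)\ge s$ for $s\le1$. For $n\ge m$, (5) and (10) now give $e_n(x)\ge\theta s/2$. Writing a short translation as a difference of two longer ones, we obtain, for small $t$,

$$\|u_h(\cdot+te_i)-u_h\|_{L^1(V)}\le C(t+mh).$$

Since $mh\to0$, the Kolmogorov–Riesz theorem gives compactness, and the limit is in $BV(V)$.

Now take $n=\lfloor t/h\rfloor$ with $t$ fixed. Then $a_1n^{1-p}\ge\theta(n/m)^{1-p}\to\infty$. Thus (8), (10), monotonicity and Fatou's lemma give (9). By Fatou's lemma again, Lemma 2.1 applies to almost every horizontal and vertical slice. The slicing theorem gives $u\in\mathcal P(V)$.

(b) Consider a row of $V$, with values $u_j$ and slopes $v_j=(u_{j+1}-u_j)/h$. Put $e=\sum_j|v_j-v_{j-1}|^q$. The mean slope is bounded because $0\le u_j\le1$, so $\max_j|v_j|^q\le C_V+e$. We sum by parts and use $|\Phi(s)-\Phi(s')|\le2|s-s'|^q$ to get

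$$h\sum_j|v_j|^{1+q}=\sum_j(u_{j+1}-u_j)\Phi(v_j)\le2\max_j|v_j|^q+2e\le2C_V+4e.$$

Multiplying by $h$ and summing over rows and columns bounds $Du_h/h$ in $L^{1+q}(V)$. Differences of $Du_h$ between neighboring pixels are entries of $D^2u_h$, so $\Phi(Du_h/h)$ is bounded in $BV(V)$. Along a subsequence, $u_h\to u$ in $L^1(V)$, and $Du_h/h\to\nabla u$ almost everywhere and in $L^1(V)$. Also $u\in W^{1,1+q}(V)$ and $\Phi(\nabla u)\in BV(V)$.

Telescoping along rows and columns, followed by Fatou's lemma, gives

$$\int_V|\nabla u(x+te_i)-\nabla u(x)|^qdx\le Ct.$$

Almost every slice of $\nabla u$ is $BV$, since $\Phi^{-1}$ is locally Lipschitz. By Lemma 2.1 it is pure jump, with $q$-summable jumps. The Hölder bound on $\Phi$ shows that the corresponding slice of $\Phi(\nabla u)$ is pure jump too. Hence $u\in\mathcal A(V)$. □

## 3. Truncation and gluing

In this section $a_1,a_2\ge0$ are arbitrary, and $C$ depends only on $p$ and $q$. Since $p,q<1$, the energy is subadditive:

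$$E_h(u+v,S)\le E_h(u,S)+E_h(v,S).$$

Projecting onto $U$ creates new creases. The first lemma pays for them with energy located where the constraint is violated. Boundedness of truncation for functions of bounded Hessian, which corresponds to $q=1$, is due to Savaré [13].

**Lemma 3.1.** *Let $w$ be a lattice function on $\mathbb T^2$, and let $\Pi$ be the projection onto $U$. Then*

$$E_h(\Pi w,\mathbb T^2)\le E_h(w,\mathbb T^2)+CE_h(w,\{w\notin U\}).$$

*Proof.* First differences do not increase. Classify the pixels according to whether $w$ is below, in, or above $U$. A pair of neighbors in different classes is a *crossing*.

An entry of $D^2w$ involves three consecutive pixels or the corners of a cell. If these contain no crossing, its modulus does not increase under $\Pi$. Otherwise the entry is $\pm(\delta-\delta')$, where $\delta$ is the increment across a crossing and $\delta'$ is a parallel increment. After projection its modulus is at most $|\delta|+|\delta'|\le|\delta-\delta'|+2|\delta|$. Thus $\sum|D^2w|^q$ increases by at most $C\sum_{\rm crossings}|\delta|^q$.

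Every crossing is an end of a maximal run, in a row or column, of pixels all above or all below $U$. The increments at the two ends have opposite signs, and their difference is the sum of the second differences along the run. Hence $|\delta|^q\le\sum_{\rm run}|D^2w|^q$. Sum over the runs. □

Triangulate $\mathbb Z^2$ using the directions $e_1$, $e_2$ and $e_3=e_1+e_2$. Let $\phi$ be the piecewise affine hat function at $0$. For $t\ge1$, the function $\phi((\cdot-y)/(th))$ has first differences $O(1/t)$ on $O(t^2)$ pixels and second differences $O(1/t)$ on $O(t)$ pixels. All other differences vanish, so

$$E_h\big(d\,\phi((\cdot-y)/(th)),\mathbb R^2\big)\le Cht\big(a_1|d|^pt^{1-p}+a_2|d|^qt^{-q}\big). \tag{11}$$

The second difference in direction $e_3$ is the sum of the four entries of $D^2z$. Telescoping twice therefore gives, for $e\in\{e_1,e_2,e_3\}$,

$$|z(y+nhe)-2z(y)+z(y-nhe)|^q\le Cn^q\sum_{|j|<n}|D^2z(y+jhe)|^q. \tag{12}$$

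The next lemma replaces the cut-off argument. Its discs may have any common center.

**Lemma 3.2.** *Let $u,v$ be lattice functions and let $M=2^K$, with $K\ge0$ an integer. Let $r>0$, $\rho\ge100Mh$, and $S=B_{r+\rho}\setminus B_r$. There are a ring $T=B_{t+4Mh}\setminus B_{t-4Mh}\subset S$ and a lattice function $w$ such that $w=u$ on $B_{t-2Mh}$, $w=v$ outside $B_{t+2Mh}$, and*

$$E_h(w,T)\le\frac{CMh}{\rho}\big(E_h(u,S)+E_h(v,S)\big)+\frac{Ch^2}{\rho}\sum_S\big(a_1M^{1-p}|u-v|^p+a_2M^{-q}|u-v|^q\big). \tag{13}$$

*Moreover, $|w-v|\le(2K+1)\max_{B_{r+\rho}}|u-v|$.*

In particular, $w$ has the energy density of $u$ on the disc enclosed by $T$, and that of $v$ beyond $T$.

*Proof.* By scaling, take $h=1$. Choose $\tau$ uniformly in $\{0,\dots,M-1\}^2$ and, independently, $t$ uniformly in $[r+2\rho/5,\,r+3\rho/5]$. Put

$$L_k=\tau+2^k\mathbb Z^2,\qquad\phi_{k,y}=\phi(2^{-k}(\cdot-y)),\qquad z=u-v.$$

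The triangulations of the $L_k$ are nested. Subtracting successive interpolants gives

$$z=\sum_{k=0}^K\sum_yd_{k,y}\phi_{k,y}.$$

At level $K$ we have $y\in L_K$ and $d_{K,y}=z(y)$. At a level $k<K$ we have $y\in L_k\setminus L_{k+1}$ and

$$d_{k,y}=z(y)-\tfrac12\big(z(y+2^ke)+z(y-2^ke)\big),$$

where $e\in\{e_1,e_2,e_3\}$ is such that $y\pm2^ke\in L_{k+1}$. Define

$$w=v+\sum_k\sum_{y\in B_t}d_{k,y}\phi_{k,y}=u-\sum_k\sum_{y\notin B_t}d_{k,y}\phi_{k,y}.$$

Each $\phi_{k,y}$ is supported within distance $2^k\sqrt2$ of $y$, and the hats of one level sum to at most one. This gives all assertions except (13).

Call $(k,y)$ *critical* if $\operatorname{dist}(y,\partial B_t)\le4\cdot2^k$. Use the second formula for $w$ on the stencils of pixels in $B_t$, and the first on the other stencils. Only critical hats appear there, so

$$E_1(w,T)\le E_1(u,T)+E_1(v,T)+\sum_{\rm critical}E_1(d_{k,y}\phi_{k,y},\mathbb R^2).$$

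A given pixel belongs to $T$ with probability at most $CM/\rho$. This bounds the expectations of the first two terms as required.

A given pixel is a critical node of level $k$ with probability at most $4^{-k}\cdot C2^k/\rho$. All pixels entering the critical coefficients lie in $S$. In (11), we estimate $|d_{k,y}|^p$ and $|d_{K,y}|^q$ by values of $z$, and $|d_{k,y}|^q$ for $k<K$ by (12). The expectation of the last sum is then at most

$$\frac C\rho\Big(a_1\sum_{k\le K}2^{k(1-p)}\sum_S|z|^p+a_2\sum_{k<K}2^k\sum_S|D^2z|^q+a_2M^{-q}\sum_S|z|^q\Big).$$

Summing the geometric series proves (13) in expectation, and hence for some $\tau$ and $t$. □

## 4. Continuum limits

In this section $\ell=N$ and $X=L^1(\mathbb T^2;U)$. Discrete energies are set to $+\infty$ on elements of $X$ that are not lattice functions. To treat the regimes together, put

$$(\mathcal E_h,\mathcal D)=\begin{cases}(E_h,\mathcal P(\mathbb T^2))&\text{in the edge regime},\\ (Q_h,\mathcal A(\mathbb T^2))&\text{in the crease regime}.\end{cases}$$

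We begin with an upper bound that is correct up to a constant.

**Lemma 4.1.** *Let $u\in\mathcal D$, and let $K\subset V\subset\mathbb T^2$, with $K$ compact and $V$ open. There are real lattice functions $u_h\to u$ in $L^1(\mathbb T^2)$ with*

$$\limsup_h\mathcal E_h(u_h,K)\le CG(u,V),$$

*where $C$ is independent of $u,K,V$. If $u$ takes only two values, the $u_h$ can be chosen $U$-valued.*

*Proof. Crease regime.* For $\xi\in\{e_1,e_2,(e_1\pm e_2)/2\}$ and almost every $x$,

$$|u(x+h\xi)-2u(x)+u(x-h\xi)|^q\le Ch^q\sum|[\nabla u]|^q,$$

where the sum runs over the jumps on the segment joining $x\pm h\xi$. By slicing, the integral of the left side over a small neighborhood of $K$ is at most $Ch^{1+q}G(u,V)$. A mixed second difference is the difference of two such expressions, taken along the diagonals of a cell.

Set $u_h(x)=u(x+\tau)$ at the pixels, with $\tau$ uniform in $[0,h)^2$. The expectation of $Q_h(u_h,K)$ is at most $CG(u,V)$, and that of $\|u_h-u\|_{L^1}$ tends to zero. Markov's inequality supplies a suitable $\tau$.

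*Edge regime.* First consider $s\chi_Y$, where $0<s\le1$ and $Y$ has finite perimeter. A near minimizer $t$ in the definition of $\gamma_h(s)$ satisfies $t\le C_sm$, by (5) and (8). Thus $th\to0$. Enlarging $t$ by a factor of at most two, we may assume $1/(th)\in\mathbb N$.

Interpolate $s\chi_Y$ piecewise affinely on a randomly shifted grid of spacing $th$, and restrict the result to the pixels. The expected $L^1$ error tends to zero. The expected number of nonconstant triangles near $K$ is at most $C\operatorname{Per}(Y,V)/(th)$. As in (11), each of them costs at most $Cht\gamma_h(s)$. By (8), suitable shifts give approximations with limiting energy on $K$ at most $Cs^\beta\operatorname{Per}(Y,V)$. Their values lie in $[0,s]$, which proves the assertion for two-valued functions.

For general $u$, take $\omega$ uniform in $(0,1)$ and write the binary expansion

$$u+\omega=\sum_{k\ge0}2^{-k}\chi_{Y_k}.$$

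Since $u$ is pure jump, the coarea formula shows that almost every superlevel set of $u$ has finite perimeter. Up to a null set, its reduced boundary consists of points of $J_u$ where the level lies between $u^-$ and $u^+$.

Each $\chi_{Y_k}$ is a finite alternating sum of indicators of such sets. So, almost surely and up to a null set, $\partial^*Y_k$ consists of points of $J_u$ where a multiple of $2^{-k}$ lies between $u^-+\omega$ and $u^++\omega$. Consequently,

$$\mathbb E\sum_k2^{-k\beta}\operatorname{Per}(Y_k,V)\le\int_{J_u\cap V}\sum_k2^{-k\beta}\min\{1,2^k|[u]|\}\,d\mathcal H^1\le CG(u,V).$$

Fix $\omega$ for which this bound holds. Approximate finitely many digits by the first construction, add the approximations using subadditivity, and subtract $\omega$. A diagonal argument completes the proof. □

We now define the limit densities. In the edge regime, pass to a subsequence along which $E_h(\cdot,B_{1/j})$ Γ-converges on $X$ to a functional $F_j$, for every integer $j\ge3$. This is possible because every sequence of functionals on a separable metric space has a Γ-convergent subsequence [8, Theorem 8.5]. Let $H=H_{s^-,s^+,\nu}$ equal $s^\pm\in U$ on $\{\pm y\cdot\nu>0\}$. Define

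$$g(s^-,s^+,\nu)=\sup_{\delta>0}\liminf_{j\to\infty}\inf\Big\{\tfrac j2F_j(v):v\in X,\ \int_{B_1}|v(y/j)-H(y)|\,dy<\delta\Big\}. \tag{14}$$

For creases, let $\zeta_\nu(y)=\max\{y\cdot\nu,0\}$ and define

$$\psi(\nu)=\sup_{\delta>0}\liminf_{h\downarrow0}\inf\Big\{\tfrac12Q_h(v,B_1):v:h\mathbb Z^2\to\mathbb R,\ \int_{B_1}|v-\zeta_\nu|^q<\delta\Big\}. \tag{15}$$

In (15), $h$ runs through all positive reals, so $\psi$ depends only on $q$. Both densities are lower semicontinuous by construction. Both are independent of the orientation of the interface; for $\psi$ this holds because $\zeta_\nu-\zeta_{-\nu}$ is linear.

**Lemma 4.2.** *We have $c|s^+-s^-|^\beta\le g(s^-,s^+,\nu)\le C|s^+-s^-|^\beta$ and $c\le\psi(\nu)\le C$.*

*Proof.* For the upper bounds, apply Lemma 4.1 to a two-valued function equal to $H$ near $0$, and sample $\zeta_\nu$ at the pixels.

For the lower bounds, choose $i$ with $|\nu_i|\ge1/\sqrt2$. With $r=1/j$, apply (9) to $V=(-r/4,r/4)^2$, $V'=(-0.7r,0.7r)^2$ and $t=r/4$. After rescaling, this gives

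$$jF_j(v)\ge c\int_{(-1/4,1/4)^2}\big|v(r(y+e_i/4))-v(ry)\big|^\beta dy.$$

Letting $v(r\,\cdot)\to H$ bounds $g$ from below. Similarly, (12) with $nh\to1/4$ gives

$$\int_{B_{1/2}}|v(y+nhe_i)-2v(y)+v(y-nhe_i)|^qdy\le CQ_h(v,B_1).$$

Letting $v\to\zeta_\nu$ bounds $\psi$ from below. □

The next lemma shows that $\psi$ can be attained along every sequence of meshes.

**Lemma 4.3.** *Let $x\in\mathbb R^2$, $|\nu|=1$ and $0<\eta<1/100$. There are lattice functions $v_h$ converging uniformly to $\zeta_\nu(\cdot-x)$ such that, for every $r>0$,*

$$\limsup_hQ_h(v_h,B_r(x))\le2r(\psi(\nu)+C\eta).$$

*Proof.* Choose $h_0$ with $h_0^q\le\eta^4$, and $v$ on $h_0\mathbb Z^2$ with

$$Q_{h_0}(v,B_1)\le2\psi(\nu)+\eta,\qquad\int_{B_1}|v-\zeta_\nu|^q\le\eta^4.$$

For $i\in\mathbb Z$, let $y_i$ be a pixel within $h_0$ of $2i\nu^\perp$. Use Lemma 3.2 to glue $v(\cdot-y_i)$ to the sampled $\zeta_\nu$ across $B_{1-\eta}(y_i)\setminus B_{1-2\eta}(y_i)$, with $\eta^2/2<Mh_0\le\eta^2$. These annuli are disjoint. Since $|\zeta_\nu(\cdot-y_i)-\zeta_\nu|\le h_0$, each ring costs at most $C\eta+C\eta^{-1-2q}\eta^4\le C\eta$. Each gap between consecutive rings also costs at most $C\eta$.

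The resulting function $\hat v$ differs from $\zeta_\nu$ by a bounded amount, and

$$Q_{h_0}(\hat v,B_L)\le(L+3)(2\psi(\nu)+C\eta)\qquad(L>0).$$

Take pixels $x_h\to x$ and put $v_h(y)=(h/h_0)\,\hat v\big(h_0(y-x_h)/h\big)$. The identity

$$Q_h(v_h,B_r(x_h))=(h/h_0)\,Q_{h_0}(\hat v,B_{rh_0/h})$$

gives the claim. □

We need two density facts [1, Theorems 2.56 and 2.83]. First, if a Radon measure $\mu$ satisfies $\limsup_{r\downarrow0}\mu(B_r(x))/(2r)\ge t$ on a Borel set $S$, then $\mu\ge t\mathcal H^1$ on $S$. Second, if $f\ge0$ is integrable on a countably rectifiable set $J$, then $(2r)^{-1}\int_{J\cap B_r(x)}f\,d\mathcal H^1\to f(x)$ for $\mathcal H^1$-almost every $x\in J$.

Membership in $\mathcal A$ does not require $\nabla u\in BV$, so the blow-up at a crease needs a proof.

**Lemma 4.4.** *Let $u\in\mathcal A(\mathbb T^2)$. For $\mathcal H^1$-almost every $x\in J_{\nabla u}$, we have $[\nabla u](x)=s\nu$ with $s\ne0$. Moreover, there are constants $d_r$ such that, as $r\to0$,*

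$$\frac{u(x+ry)-d_r}{r}\to\nabla u^-(x)\cdot y+s\zeta_\nu(y)\quad\text{in }L^q((-1,1)^2).$$

*Proof.* Take $x$ with $G(u,B_r(x))=O(r)$. Let $W$ equal $\nabla u^\pm(x)$ on $\{\pm y\cdot\nu>0\}$, and put $Z_r=\nabla u(x+r\,\cdot)-W$. Since $\Phi(\nabla u(x+r\,\cdot))\to\Phi(W)$ in $L^1$, we have $Z_r\to0$ in $L^q$.

On the horizontal section of the square at height $y_2$, put

$$\iota_r=\int|Z_r|^qdy_1,\qquad S_r=\operatorname{ess\,sup}_{y_1}|Z_r|^q,\qquad\omega_r=\int|Z_r|\,dy_1.$$

The slice is pure jump, so $S_r\le\iota_r/2+\sum|[Z_r]|^q$. Hence $\int S_r\,dy_2$ is bounded. Also $\omega_r^q\le S_r^{1-q}\iota_r^q$, so Hölder's inequality gives $\int\omega_r^q\,dy_2\to0$. The same holds for the vertical integrals $\tilde\omega_r$.

Along a subsequence these line integrals tend to zero on almost every line. Thus $W$, like $\nabla u(x+r\,\cdot)$, has zero circulation around almost every coordinate rectangle. This forces $[\nabla u](x)=s\nu$.

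The function $z_r(y)=u(x+ry)/r-\nabla u^-(x)\cdot y-s\zeta_\nu(y)$ now has gradient $Z_r$. For almost every pair $y,y'$,

$$|z_r(y)-z_r(y')|^q\le\omega_r(y_2)^q+\tilde\omega_r(y_1')^q.$$

Integrate, and choose $y'$ for which the integral in $y$ is at most its average. □

We can now identify the limits.

**Theorem 4.5.** *Let $0<p,q<1$, let $\ell=N\to\infty$, and let the weights depend arbitrarily on $N$. Along a subsequence, $E_h(\cdot,\mathbb T^2)$ is equicoercive and Γ-converges on $X$ to a functional $F$ of one of the following forms.*

*(a) In the edge regime, $F=+\infty$ outside $\mathcal P(\mathbb T^2)$, and on this class*

$$F(u)=\int_{J_u}g(u^-,u^+,\nu)\,d\mathcal H^1,$$

*with $g$ comparable to $|u^+-u^-|^\beta$ and $\beta$ given by (7).*

*(b) In the crease regime, $F=+\infty$ outside $\mathcal A(\mathbb T^2)$, and on this class*

$$F(u)=\kappa_1\int_{\mathbb T^2}|\nabla u|^pdx+\kappa_2\int_{J_{\nabla u}}|[\nabla u]|^q\psi(\nu)\,d\mathcal H^1.$$

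*In (b), no further subsequence is needed once $\kappa_1$ and $\kappa_2$ exist. In both cases, no function with $F(u)<\infty$ has both an edge and a ramp.*

*Proof.* Theorem 2.2 gives equicoercivity and shows that the limit is infinite outside $\mathcal D$. It also shows that the first term of (6) converges along every convergent sequence with bounded $Q_h$. It therefore suffices to compute the Γ-limit of $\mathcal E_h$.

For $u\in\mathcal D$, put $J=J_u$ and $f=g(u^-,u^+,\nu)$ in case (a). Put $J=J_{\nabla u}$ and $f=|[\nabla u]|^q\psi(\nu)$ in case (b). By Lemma 4.2, the measure $\mathcal F(S)=\int_{J\cap S}f\,d\mathcal H^1$ is comparable to $G(u,\cdot)$. We show that the Γ-limit at $u$ is $\mathcal F(\mathbb T^2)$.

*Step 1: lower bound.* Let $u_h\to u$ with bounded energy. Along a subsequence realizing the lower limit, the measures $\mathcal E_h(u_h,\cdot)$ converge weakly to some $\mu$. Fix $x\in J$ and pixels $x_h\to x$.

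In case (a), translation by $x_h$ gives $\mu(\overline B_{1/j}(x))\ge F_j(u(x+\cdot))$. Since $x$ is a jump point, (14) gives

$$\liminf_j\tfrac j2\,\mu(\overline B_{1/j}(x))\ge f(x).$$

In case (b), take $x$ as in Lemma 4.4. On the lattice of mesh $h/r$, consider

$$v(y)=s^{-1}\big((u_h(x_h+ry)-d_r)/r-\nabla u^-(x)\cdot y\big).$$

It satisfies $Q_{h/r}(v,B_1)=|s|^{-q}r^{-1}Q_h(u_h,B_r(x_h))$. Given $\delta>0$, it is admissible in (15) when $r$, and then $h$, is small. Hence $\liminf_{r\downarrow0}\mu(\overline B_r(x))/(2r)\ge f(x)$.

In both cases the first density fact gives $\mu\ge\mathcal F$, which is the lower bound.

*Step 2: local competitors.* In case (b), we may assume that $u$ takes values in a compact subset of the interior of $U$. Indeed, contracting $u$ toward the midpoint of $U$ decreases $\mathcal F$, and the Γ-upper limit is lower semicontinuous.

Fix $0<\eta<1/100$. We claim that $\mathcal F$-almost every $x$ is the center of arbitrarily small discs $B=B_r(x)$ with the following properties. First,

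$$\mathcal F\big(\overline B\setminus B_{(1-3\eta)r}(x)\big)\le4\eta\,\mathcal F(B).$$

Second, there are lattice functions $v_h$, $U$-valued on $B$ for small $h$, that converge in $L^1(B)$ to some $v$ and satisfy

$$\limsup_h\mathcal E_h\big(v_h,B_{(1-\eta)r}(x)\big)\le(1+\eta)\mathcal F(B),\qquad\Delta\le\eta^4\mathcal F(B). \tag{16}$$

Here

$$\Delta=r^{-1}\int_B\big(|u-v|^p+|u-v|^q\big)\ \text{ in case (a)},\qquad\Delta=r^{-1-q}\int_B|u-v|^q\ \text{ in case (b)}.$$

The first property follows from $\mathcal F(B_r(x))/(2r)\to f(x)>0$.

For the second in case (a), take $\delta$ small in (14). For infinitely many $j$ there is an admissible $v$ with $\frac j2F_j(v)\le(1+\eta/2)f(x)$. Put $r=1/j$ and translate a recovery sequence for $F_j(v)$ by pixels tending to $x$. After rescaling, both $u$ and the translated $v$ are as close as we wish to the same step function. This gives (16).

In case (b), take

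$$v(y)=d_r+\nabla u^-(x)\cdot(y-x)+s\zeta_\nu(y-x).$$

Lemma 4.4 gives $\Delta=o(r)$. Since $v$ has oscillation $O(r)$ on $\overline B$, its values there lie in the interior of $U$ for small $r$. Lemma 4.3, used with a sufficiently small tolerance, supplies $v_h$.

*Step 3: upper bound.* We may require the discs to lie in an open neighborhood of $J$ of area less than $\eta$. The Vitali–Besicovitch covering theorem [1, Theorem 2.19] gives finitely many of them, $B_{r_i}(x_i)$, with disjoint closures that cover all but $\eta$ of the measure $\mathcal F$. Put

$$K=\mathbb T^2\setminus\bigcup_iB_{(1-2\eta)r_i}(x_i),\qquad V=\mathbb T^2\setminus\bigcup_i\overline B_{(1-3\eta)r_i}(x_i),\qquad\eta'=\eta\big(1+\mathcal F(\mathbb T^2)\big).$$

Then $G(u,V)\le C\eta'$. Lemma 4.1 gives $u_h\to u$ with $\limsup_h\mathcal E_h(u_h,K)\le C\eta'$.

Glue the $i$th local competitor to $u_h$ across $B_{(1-\eta)r_i}(x_i)\setminus B_{(1-2\eta)r_i}(x_i)$, using Lemma 3.2.

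- In case (a), choose $m/2<M\le m$. Then $Mh\to0$, while $a_1M^{1-p}\le1$ and $a_2M^{-q}\le2$ by (5).
- In case (b), choose $\eta^2r_i/2<Mh\le\eta^2r_i$. The coefficient of the sum in (13) is then at most $C\eta^{-1-2q}r_i^{-1-q}h^2$.

By (13) and (16), the rings have total limiting energy at most $C\eta'$ in either case.

Call the result $w_h$. On the discs enclosed by the rings it is $U$-valued and has limiting energy at most $(1+\eta)\mathcal F(\mathbb T^2)$. Elsewhere its limiting energy is at most $C\eta'$. Lemma 3.1 gives

$$\limsup_h\mathcal E_h(\Pi w_h,\mathbb T^2)\le\mathcal F(\mathbb T^2)+C\eta'.$$

Also $\limsup_h\|\Pi w_h-u\|_{L^1}\le\eta$, because the discs have total area less than $\eta$. A diagonal argument with $\eta\to0$ finishes the proof. □

*Remark* 4.6. We do not prove that $g$ is independent of the subsequence chosen before (14). The domain of $F$ and the exponent $\beta$ do not depend on that choice.

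## 5. Poissonian image restoration

Let $A$ be a periodic convolution with a nonnegative kernel of sum one. Denoising is the case where $A$ is the identity. Since $Au$ is $U$-valued whenever $u$ is, the functional (1) is continuous on a compact set and has a global minimizer. The kernel, data and weights may all depend on $N$.

### 5.1. The whole image

The first result gives the continuum form of the model.

**Theorem 5.1.** *Suppose that $\sigma(N)/N\to\lambda\in(0,\infty)$, that the kernels converge weakly to a probability measure $k$ on $\mathbb T^2$, and that the data converge weakly in $L^2(\mathbb T^2)$ to $b_\infty$. Along the subsequence of Theorem 4.5,*

$$N^{-2}\min\mathcal J\ \longrightarrow\ \min_{u\in X}\Big\{\lambda F(u)+\int_{\mathbb T^2}\big(k*u-b_\infty\log(k*u)\big)dx\Big\}.$$

*Global minimizers of (1) are precompact in $X$, and each cluster point solves the limit problem.*

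*Proof.* We have $N^{-2}R=(\sigma(N)/N)E_h$. If $u_h\to u$ in $X$, then $Au_h\to k*u$ in $L^2$. The logarithm is Lipschitz on $U$, so the normalized fidelity terms converge. They are also uniformly bounded. Thus $N^{-2}\mathcal J$ is equicoercive and Γ-converges to the displayed functional, which implies the assertions. □

Suppose that the data are independent Poisson variables with means $A\bar u_N$, where $\bar u_N\to\bar u$ in $X$. Then the assumption on the data holds almost surely, with $b_\infty=k*\bar u$. Indeed, $\int b^2$ has bounded mean, and the variances of $\int b^2$ and of $\int b\varphi$, for continuous $\varphi$, are $O(N^{-2})$. Chebyshev's inequality and the Borel–Cantelli lemma apply.

### 5.2. Smaller windows

On a window of $\ell$ pixels, the regularizer has size $\ell\sigma(\ell)$ and the fidelity term has size $\ell^2$. If $\sigma(N)/N\to0$, the regularizer is negligible on the whole image but may still act on smaller windows. The next theorem shows that the alternative persists there. Distances are measured in pixels, and images are extended periodically.

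**Theorem 5.2.** *Let $\ell=\ell_N\le N$ satisfy $\ell\to\infty$ and $\liminf\sigma(\ell)/\ell>0$. Let $x_N$ be pixels such that, for a constant $K_0$,*

$$\sum_{B_r(x_N)}A^Tb\le K_0r^2\qquad\text{for all }r\ge\ell. \tag{17}$$

*Let $u_N$ be global minimizers of (1). Then $\tilde u_N(y)=u_N(x_N+\ell y)$ is precompact in $L^1_{\rm loc}(\mathbb R^2)$, and no cluster point has both an edge and a ramp. More precisely, cluster points belong locally to $\mathcal P$ in the edge regime and to $\mathcal A$ in the crease regime.*

*Proof.* Changing a $U$-valued image $u$ into another one $v$ changes the fidelity term by at most

$$\sum|u-v|\,(1+\upsilon^{-1}A^Tb).$$

By (17), this is at most $Cr^2$ if the change is confined to $B_{2r}(x_N)$, with $\ell\le r\le N/10$.

Put $\varphi(r)=R(u_N,B_r(x_N))$. Comparison with a constant image gives $R(u_N)\le CN^2$, and hence $\varphi(r)\le Cr^2$ for $r\ge N/10$.

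Now let $L\ell\le r\le N/10$, where $L\ge100$ will be fixed below. Apply Lemma 3.2 with $h=1$, weights $c_1,c_2$, and $m/2<M\le m$. We glue the constant $1$ inside to $u_N$ outside, across $B_{2r}(x_N)\setminus B_r(x_N)$. Since $M\le\ell$ and $c_1M^{1-p}+c_2M^{-q}\le2\sigma(\ell)$, the result $w$ satisfies

$$R(w,T)\le\frac CL\varphi(2r)+Cr\sigma(\ell).$$

It can leave $U$ only in $T$. By Lemma 3.1,

$$R(\Pi w)\le R(u_N)-\varphi(r)+CR(w,T).$$

The minimality of $u_N$ therefore gives

$$\varphi(r)\le\frac CL\varphi(2r)+Cr\sigma(\ell)+Cr^2.$$

Fix $L$ with $C/L\le1/8$. Using $r\ge\ell$ and $\sigma(\ell)\ge c\ell$, we find

$$\frac{\varphi(r)}{r^2}\le\frac12\,\frac{\varphi(2r)}{(2r)^2}+C\,\frac{\sigma(\ell)}{\ell}.$$

Together with the bound for $r\ge N/10$, this yields $\varphi(r)\le Cr^2\sigma(\ell)/\ell$ for all $r\ge L\ell$. By (4), this says that $E_h(\tilde u_N,B_\rho)\le C\rho^2$ for $\rho\ge L$, where $h=1/\ell$.

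Every subsequence has a further subsequence in one of the two regimes. Apply Theorem 2.2 on an increasing sequence of squares. □

Condition (17) holds for uniformly bounded data. For independent Poisson data with means at most one and deterministic $x_N$, it holds with probability $1-O(\ell^{-2})$ for a universal $K_0$. Indeed, for $r\le N/2$ the sum has mean and variance at most $Cr^2$. Apply Chebyshev's inequality to the radii $2^j\ell$ and to the total count.

*Remark* 5.3. The theorem applies whenever $c_1+c_2\to\infty$. The function $\sigma(\ell)/\ell$ decreases continuously from $c_1+c_2$ to zero, so $\sigma(\ell_*)=\ell_*$ has a unique solution. Since $\sigma(\ell)\ge(c_1+c_2)\ell^{-q}$, we have $\ell_*\to\infty$. Every diverging $\ell\le\min\{\ell_*,N\}$ is then admissible.

At $\ell=\ell_*$, a direct calculation gives

$$\frac{c_2^{\,p}}{c_1^{\,1+q}}=\frac{(a_2m^{-q})^p}{(a_1m^{1-p})^{1+q}}\Big(\frac m\ell\Big)^{1-p+q}.$$

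By (5), the edge regime at this scale occurs exactly when $c_2^{\,p}/c_1^{\,1+q}\to0$.

The theorem says nothing about windows much larger than $\ell_*$, where the fidelity term dominates, or about bounded weights. Bounded weights, however, cannot remove noise at a fixed photon count. In denoising, raising one pixel to $1$ shows that every minimizer satisfies

$$u(x)\ge\exp\big(-(C(c_1+c_2)+1)/b(x)\big)\qquad\text{if }b(x)>0.$$

Thus the pixels with large counts, which form a positive proportion, stay close to the maximal intensity.

### 5.3. A regularizer that admits both features

Following the idea of Chambolle and Lions [7] for the convex model, we let the two terms act on separate components. Define

$$\widetilde E_h(u)=\min\Big\{h\sum_{\mathbb T^2}|Du_1|^p+Q_h(u_2,\mathbb T^2):u=\tfrac12(u_1+u_2)\Big\},$$

where $u_1,u_2$ are $U$-valued lattice functions. Let $F^{\rm e}$ and $F^{\rm c}$ be the limits in Theorem 4.5 for $c_2=0$ and $c_1=0$, respectively.

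**Theorem 5.4.** *Along a subsequence, $\widetilde E_h$ is equicoercive and Γ-converges on $X$ to*

$$\widetilde F(u)=\inf\big\{F^{\rm e}(u_1)+F^{\rm c}(u_2):u_1,u_2\in X,\ u=\tfrac12(u_1+u_2)\big\}.$$

*This is finite exactly on averages of a function in $\mathcal P(\mathbb T^2)$, with $\beta=p$, and a function in $\mathcal A(\mathbb T^2)$. In particular, it is finite on images having both edges and ramps.*

*Proof.* If $\widetilde E_h(u_h)$ is bounded, both optimal components are precompact by Theorem 2.2. Applying Theorem 4.5 to each gives the lower bound. For the upper bound, average recovery sequences for a nearly optimal pair. For the last assertion, average a polygonal two-valued image and a nonconstant continuous piecewise affine image. □

## 6. Conclusion

On the periodic grid, the normalized non-convex hybrid total variation has two types of subsequential continuum limit, whatever its weights and its exponents in $(0,1)$. One is a concave jump energy that excludes ramps. The other is a crease energy that excludes edges. Under the data bound (17), limits of global minimizers of the Poisson model obey the same alternative on all growing windows where the regularizer is not negligible. An infimal convolution of the same two terms has a limit that admits both features. Uniqueness of the density $g$, and the structure of the stationary points computed by reweighted algorithms, are not settled here.

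## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] G. Bellettini, A. Chambolle, and M. Goldman, *The Γ-limit for singularly perturbed functionals of Perona–Malik type in arbitrary dimension*, Math. Models Methods Appl. Sci. **24** (2014), 1091–1113.

[3] G. Bouchitté, I. Fonseca, and L. Mascarenhas, *A global method for relaxation*, Arch. Ration. Mech. Anal. **145** (1998), 51–98.

[4] A. Braides, *Discrete approximation of functionals with jumps and creases*, arXiv:math/0010048, 2000.

[5] A. Braides, A. Defranceschi, and E. Vitali, *A compactness result for a second-order variational discrete model*, ESAIM Math. Model. Numer. Anal. **46** (2012), 389–410.

[6] A. Braides and I. Fonseca, *Asymptotic analysis of higher-order perturbations of the Perona–Malik functional*, arXiv:2602.21938, 2026.

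[7] A. Chambolle and P.-L. Lions, *Image recovery via total variation minimization and related problems*, Numer. Math. **76** (1997), 167–188.

[8] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, 1993.

[9] I. Fonseca and S. Müller, *Quasi-convex integrands and lower semicontinuity in $L^1$*, SIAM J. Math. Anal. **23** (1992), 1081–1098.

[10] M. Hintermüller, T. Valkonen, and T. Wu, *Limiting aspects of nonconvex $TV^\varphi$ models*, SIAM J. Imaging Sci. **8** (2015), 2581–2621.

[11] T. Jeong, Y. M. Jung, and S. Yun, *Iterative reweighted algorithm for non-convex Poissonian image restoration model*, J. Korean Math. Soc. **55** (2018), 719–734.

[12] S. Oh, H. Woo, S. Yun, and M. Kang, *Non-convex hybrid total variation for image denoising*, J. Vis. Commun. Image Represent. **24** (2013), 332–344.

[13] G. Savaré, *On the regularity of the positive part of functions*, Nonlinear Anal. **27** (1996), 1055–1074.

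[14] M. Solci, *Local interpolation techniques for higher-order singular perturbations of non-convex functionals: free-discontinuity problems*, arXiv:2402.10656, 2024.

[15] H. Yserentant, *On the multi-level splitting of finite element spaces*, Numer. Math. **49** (1986), 379–412.
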